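\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Mp}{\mathcal{M}_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cl}{\mathrm{cl}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\hf}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\bf Improved Linear Programming Upper Bounds for Ces\`aro and Abel Limits of Optimal Values, and a Converse}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} We study time-averaged and discounted optimal control problems for a system that is viable on a compact set. Gaitsgory and Shvartsman bounded the upper Ces\`aro and Abel limits of the optimal values by the value of an infinite dimensional linear programming (IDLP) problem. We obtain, under fewer assumptions, a bound that is never larger than theirs and is sometimes strictly smaller. For relaxed controls it requires only viability and comes with an explicit error for every horizon. For ordinary controls it requires that the values be asymptotically insensitive to small enlargements of the state constraint and, in the Abel case, that the enlarged sets be viable. None of these conditions can be dropped. We prove two converse results for relaxed controls: the new feasible set is the largest one giving estimates uniform in the cost, and, for a Baire generic cost, values that converge at a prescribed rate converge to the new bound. If the finite horizon values are upper semicontinuous and satisfy the insensitivity condition, we also obtain a max--min IDLP bound that is always finite and is uniform in the initial state.

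\section{Introduction}

This paper is about estimates from above for the long run limits of optimal values when these limits may depend on the initial state. We strengthen the main theorem of Gaitsgory and Shvartsman \cite[Theorem 3.3]{GS} in both its hypotheses and its conclusion, and we show in what sense the resulting estimate cannot be improved.

Linear programs over occupational measures have long been used in deterministic control; see \cite{Vinter} for finite horizons and \cite{GQ} for infinite ones. A program that retains the initial state in the long run average problem was introduced by Borkar and Gaitsgory \cite{BG}, in analogy with the program of Hordijk and Kallenberg \cite{HK} for finite Markov decision processes. Its value was shown to be an upper bound in \cite{BG} when the values converge uniformly to a Lipschitz limit, and in \cite{GS} without assuming that a limit exists. Discrete time is treated in \cite{BGS,AGG}, a duality gap is exhibited in \cite{Sh1}, and unbounded state constraints are considered in \cite{Sh2}. For existence, equality and representation of the limits under nonexpansivity, uniform convergence or continuity assumptions, see \cite{QR,OV,BQR,GS2}. As far as we know, Theorem 3.3 of \cite{GS} is the strongest published estimate from above of this type in the setting described next.

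Consider the control system
\begin{equation}\label{sys}
y'(t)=f(y(t),u(t)),\qquad u(t)\in U,\qquad y(0)=y_0 .
\end{equation}
Here $U$ is a compact metric space, and $f:\R^m\times U\to\R^m$ is continuous and Lipschitz in $y$, uniformly in $u$. Let $Y\subset\R^m$ be nonempty and compact. The measurable controls that keep the state in $Y$ on $[0,T]$ and on $[0,\infty)$ are called admissible and form the sets $\U_T(y_0)$ and $\U(y_0)$. Throughout the paper the system is {\em viable}: $\U(y_0)\ne\emptyset$ for all $y_0\in Y$. The set $Y$ is {\em invariant} if every control is admissible for every $y_0\in Y$. For a continuous cost $k:\R^m\times U\to\R$, put
\begin{align}
V_T(y_0)&:=\inf_{u\in\U_T(y_0)}\frac1T\int_0^Tk(y(t),u(t))\,dt,\label{ces}\\
h_\lambda(y_0)&:=\inf_{u\in\U(y_0)}\lambda\int_0^\infty e^{-\lambda t}k(y(t),u(t))\,dt.\label{abel}
\end{align}

Theorem 3.3 of \cite{GS} uses seven assumptions (A1)--(A7), recalled in Section 3, and the value $k^*(y_0)$ of an IDLP problem, recalled in Section 2. It states that $\limsup_{T\to\infty}V_T(y_0)\le k^*(y_0)$ under (A1), (A2), (A4), (A5), and that $\limsup_{\lambda\downarrow0}h_\lambda(y_0)\le k^*(y_0)$ under (A1), (A3), (A6), (A7). Our results are the following.
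\begin{itemize}
\item Both estimates hold with $k^*$ replaced by the value $\hat k\le k^*$ of another IDLP problem. The first needs only (A4), and the second only (A1) and (A6). None of the seven assumptions is needed if the controls are relaxed or $Y$ is invariant (Theorem \ref{main}). One can have $\hat k<k^*<\infty$ even when all seven hold.
\item If (A4) holds and the functions $V_T$ are upper semicontinuous, there is a second bound, given by a max--min problem. It is uniform in the initial state and is finite even when $\hat k=k^*=\infty$ (Theorem \ref{uniform}).
\item For relaxed controls, $\hat k$ is best possible in three precise senses (Theorem \ref{sharp}). For an individual cost, however, it need not equal the upper limit.
\end{itemize}

The proofs adapt several known ideas. Instead of smoothing value functions as in \cite{GS}, we use the superposition principle \cite{AGS} with an interpolation of Dacorogna--Moser type (cf.\ \cite{San}). The error estimate is a control counterpart of the shift-coupling inequality (see \cite{AT}). The uniform bound is modelled on the semi-uniform ergodic theorems of \cite{Sch,SS} and uses a block construction like that of \cite{KW}.

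Section 2 introduces the IDLP problems and describes their feasible sets through the minimal time function. The two bounds are proved in Section 3 and the converse results in Section 4. Section 5 contains examples.

\section{Relaxed Controls and IDLP Problems}

We write $\Mp(X)$ and $\PP(X)$ for the finite nonnegative measures and the probability measures on a compact metric space $X$, with the weak$^*$ topology. The integral of $q$ with respect to $\gamma$ is $\ip q\gamma$, and $|\gamma|$ is the total mass. For $\gamma\in\Mp(Y\times U)$, $\gamma_Y$ is the marginal on $Y$, and $\gamma(G):=\gamma(G\times U)$ for Borel $G\subset Y$. A {\em coupling} of two measures on $Y$ is a measure on $Y\times Y$ having them as marginals. For $\phi\in C^1:=C^1(\R^m)$ let $A\phi(y,u):=\nabla\phi(y)f(y,u)$, and set
\begin{gather*}
W:=\{\gamma\in\PP(Y\times U):\ \ip{A\phi}\gamma=0\ \ \forall\phi\in C^1\},\\
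W(G):=\{\gamma\in W:\ \gamma(G)=1\}.
\end{gather*}
The set $W(G)$ is compact if $G$ is closed.

A {\em relaxed control} is a measurable map $v:[0,\infty)\to\PP(U)$. It acts through the convention $q(y,v):=\int_Uq(y,u)\,v(du)$, applied to $f$ and to costs. A relaxed process $(y(\cdot),v(\cdot))$ is admissible if $y(t)\in Y$ for all $t\ge0$. By viability, a process admissible on a bounded interval has an admissible continuation. We use two standard facts (see \cite{Warga}).

(R1) Every sequence of admissible relaxed processes has a subsequence converging to an admissible relaxed process, in the sense that the trajectories converge locally uniformly and the integrals $\int\theta(t)q(y(t),v(t))\,dt$ converge for all integrable $\theta$ and continuous $q$.

(R2) On a bounded interval, every relaxed process is a limit in this sense of ordinary processes with the same initial state. These need not be admissible.

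A {\em weight} is a nonincreasing function $\theta:[0,\infty)\to[0,\infty)$ with integral $1$. For $q\in C(Y\times U)$ let
$$
J^q_\theta(y_0):=\min\int_0^\infty\theta(t)\,q(y(t),v(t))\,dt,
$$
the minimum being over admissible relaxed processes starting at $y_0$. By (R1), it is attained and is lower semicontinuous in $y_0$. Put $J_\theta:=J^k_\theta$. The weights $T^{-1}1_{[0,T]}$ and $\lambda e^{-\lambda t}$ give the relaxed versions $\bar V_T\le V_T$ and $\bar h_\lambda\le h_\lambda$ of \eqref{ces} and \eqref{abel}. Both long run limits correspond to $\theta(0)\to0$.

Since $\theta(t)=\int_0^{\theta(0)}1_{\{\theta(t)>s\}}\,ds$, and the sets $\{\theta>s\}$ are intervals starting at $0$, every bounded measurable $g$ satisfies
\begin{equation}\label{layer}
\int_0^\infty\theta(t)g(t)\,dt\le\theta(0)\sup_{T\ge0}\int_0^Tg(t)\,dt .
\end{equation}
In particular, along every admissible relaxed process,
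\begin{equation}\label{cob}
\Big|\int_0^\infty\theta(t)A\phi(y(t),v(t))\,dt\Big|\le2\theta(0)\max_Y|\phi| .
\end{equation}
The {\em occupational measure} of a process for the weight $\theta$ is the probability measure $q\mapsto\int\theta(t)q(y(t),v(t))\,dt$. By \eqref{cob}, all limit points of such measures as $\theta(0)\to0$ belong to $W$.

Let $\tau(x,y)\in[0,\infty]$ be the least time in which an admissible relaxed trajectory goes from $x$ to $y$. By (R1), it is attained when finite, and $\tau$ is lower semicontinuous on $Y\times Y$. Put
$$
R_t(x):=\{y\in Y:\tau(x,y)\le t\},\qquad R(x):=\bigcup_{t\ge0}R_t(x).
$$
The sets $R_t(x)$ are compact. Call $K\subset Y$ {\em absorbing} if $R(x)\subset K$ for all $x\in K$; examples are $Y$ and $R(y_0)$. For processes starting in a nonempty absorbing set $K$, the limit points just mentioned belong to $W(\cl K)$. Hence $W(\cl K)\neq\emptyset$, and
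\begin{equation}\label{low}
\liminf_{\theta(0)\to0}\ \inf_{y\in K}J^q_\theta(y)\ge\min_{\gamma\in W(\cl K)}\ip q\gamma .
\end{equation}

The IDLP problem of \cite{BG,GS} is
\begin{equation}\label{old}
k^*(y_0):=\inf_{(\gamma,\xi)\in\Omega(y_0)}\ip k\gamma ,
\end{equation}
where $\Omega(y_0)$ consists of the pairs $(\gamma,\xi)\in W\times\Mp(Y\times U)$ such that
$$
\ip\phi\gamma-\phi(y_0)=\ip{A\phi}\xi\qquad\forall\phi\in C^1,
$$
and $\inf\emptyset=\infty$. Its dual value $d^*(y_0)$ is the supremum of the numbers $\mu$ for which some $\psi,\eta\in C^1$ satisfy $k+\psi(y_0)-\psi+A\eta\ge\mu$ and $A\psi\ge0$ on $Y\times U$. Under viability alone \cite[Proposition 3.1]{GS},
\begin{equation}\label{dual}
d^*(y_0)\le\liminf_{T\to\infty}V_T(y_0),\qquad d^*(y_0)\le\liminf_{\lambda\downarrow0}h_\lambda(y_0).
\end{equation}

We split the constraint into countably many parts and allow any initial distribution $\nu\in\PP(Y)$. Let $\hat W(\nu)$ be the set of $\gamma\in W$ for which there are $\nu_j\in\Mp(Y)$ and $\gamma_j,\xi_j\in\Mp(Y\times U)$, $j=1,2,\dots$, with
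\begin{equation}\label{split}
\sum_j\nu_j=\nu,\quad\sum_j\gamma_j=\gamma,\quad
\ip\phi{\gamma_j}-\ip\phi{\nu_j}=\ip{A\phi}{\xi_j}\quad\forall\phi\in C^1,\ \forall j.
\end{equation}
The new IDLP problem is
\begin{equation}\label{new}
\hat k(\nu):=\inf_{\gamma\in\hat W(\nu)}\ip k\gamma .
\end{equation}
When $\nu$ is the Dirac measure at $y_0$, we write $\hat W(y_0)$ and $\hat k(y_0)$. Taking a single nonzero term in \eqref{split} shows that $\hat k(y_0)\le k^*(y_0)$. The two problems differ in that $\sum_j|\xi_j|$ may be infinite.

We will use the superposition principle in the following form.

\begin{proposition}\label{super}{\rm(\cite[Theorem 8.2.1]{AGS})}
Let $\rho_t\in\Mp(Y)$, $0\le t\le S$, be weak$^*$ continuous in $t$, and let $g(t,y)$ be a bounded Borel vector field such that
$$
\ip\phi{\rho_t}-\ip\phi{\rho_0}=\int_0^t\ip{\nabla\phi\,g(s,\cdot)}{\rho_s}\,ds\qquad\forall\phi\in C^1,\ \forall t\in[0,S].
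$$
Then there is a finite measure $P$ on $C([0,S];Y)$, concentrated on absolutely continuous solutions of $x'=g(t,x)$, whose image under $x(\cdot)\mapsto x(t)$ is $\rho_t$ for every $t$.
\end{proposition}

The next lemma is a version, for measures, of the linear programming description of minimal time (cf.\ \cite{Vinter,San}).

\begin{lemma}\label{transport}
Let $\nu_0,\nu_1\in\Mp(Y)$ and $0\le c<\infty$. The following are equivalent:

{\rm(i)} there is $\xi\in\Mp(Y\times U)$ with $|\xi|\le c$ and $\ip\phi{\nu_1-\nu_0}=\ip{A\phi}\xi$ for all $\phi\in C^1$;

{\rm(ii)} there is a coupling $\pi$ of $\nu_0$ and $\nu_1$ with $\ip\tau\pi\le c$.
\end{lemma}

{\bf Proof.} Assume (ii). If $\tau(x,y)<\infty$, then $\phi(y)-\phi(x)\le\tau(x,y)\max_{Y\times U}(A\phi)^+$. Therefore
$$
\ip\phi{\nu_1-\nu_0}\le c\max_{Y\times U}(A\phi)^+=\max_{\xi\ge0,\ |\xi|\le c}\ip{A\phi}\xi\qquad\forall\phi\in C^1 .
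$$
The functionals $\phi\mapsto\ip{A\phi}\xi$ with $\xi\ge0$, $|\xi|\le c$ form a convex set that is compact for pointwise convergence on $C^1$. The separation theorem gives (i).

Assume (i). Disintegrate $\xi(dy,du)=\xi_Y(dy)\,v[y](du)$ with $y\mapsto v[y]$ Borel, and put $b(y):=f(y,v[y])$. For $\ve>0$ let
$$
\rho_s:=(1-s)\nu_0+s\nu_1+\ve\xi_Y,\qquad0\le s\le1 .
$$
Using densities with respect to $\nu_0+\nu_1+\xi_Y$, choose a jointly Borel version $a(s,y)\in[0,1/\ve]$ of $d\xi_Y/d\rho_s$. By (i), Proposition \ref{super} applies with $g=ab$. Let $P$ be the measure it provides.

For a solution of $x'=a(s,x)b(x)$ in $Y$, set $\sigma(s):=\int_0^sa(r,x(r))\,dr$. Then $|x(s)-x(s')|\le\sup|b|\,|\sigma(s)-\sigma(s')|$, so $x=y\circ\sigma$ for a Lipschitz curve $y:[0,\sigma(1)]\to Y$. A change of variables gives
$$
y(\sigma(s))-y(0)=\int_0^sb(y(\sigma(r)))\sigma'(r)\,dr=\int_0^{\sigma(s)}b(y(t))\,dt .
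$$
Thus $y(\cdot)$ is the trajectory of the relaxed control $v[y(t)]$, and $\tau(x(0),x(1))\le\sigma(1)$. The image $\pi_\ve$ of $P$ under $x(\cdot)\mapsto(x(0),x(1))$ is a coupling of $\nu_0+\ve\xi_Y$ and $\nu_1+\ve\xi_Y$, and
$$
\ip\tau{\pi_\ve}\le\int_0^1\ip{a(s,\cdot)}{\rho_s}\,ds=|\xi| .
$$
Since $\tau$ is lower semicontinuous, any limit point of $\pi_\ve$ as $\ve\downarrow0$ satisfies (ii). \hf

\begin{proposition}\label{feas}
A measure $\gamma\in W$ belongs to $\hat W(\nu)$ if and only if $\nu$ and $\gamma_Y$ have a coupling under which $\tau<\infty$ almost everywhere. In particular,
\begin{equation}\label{WR}
\hat W(y_0)=W(R(y_0)).
\end{equation}
Moreover, for every $\gamma\in W$,
\begin{equation}\label{mass}
\inf\{|\xi|:(\gamma,\xi)\in\Omega(y_0)\}=\ip{\tau(y_0,\cdot)}\gamma\in[0,\infty].
\end{equation}
\end{proposition}

{\bf Proof.} Given \eqref{split}, apply Lemma \ref{transport} for each $j$ and add the couplings. Conversely, let $\pi$ be a coupling with $\tau<\infty$ almost everywhere, and let $\nu_j,\nu_j'$ be the marginals of its restriction to $\{j-1\le\tau<j\}$. Put $\gamma_j:=(d\nu_j'/d\gamma_Y)\gamma$ and take $\xi_j$ from the lemma. This gives \eqref{split}. Finally, a Dirac measure has only one coupling with $\gamma_Y$, which yields \eqref{WR} and, by the lemma, \eqref{mass}. \hf

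Thus problem \eqref{old} requires the minimal time from $y_0$ to be integrable, while problem \eqref{new} requires it only to be finite.

\section{Estimates from Above for the Ces\`aro and Abel Limits}

Let $Y^\delta$ be the closed $\delta$-neighbourhood of $Y$, and let $V_T^\delta$ and $h^\delta_\lambda$ be the values \eqref{ces} and \eqref{abel} with $Y^\delta$ in place of $Y$. We keep the labels of \cite{GS}, where $0<\delta<\delta_0$ for some $\delta_0$:

(A1) The system is viable on each $Y^\delta$.

(A4) For each $y_0\in Y$, $V_T(y_0)-V^\delta_T(y_0)\to0$ as $T\to\infty$, $\delta\to0$.

(A6) For each $y_0\in Y$, $h_\lambda(y_0)-h^\delta_\lambda(y_0)\to0$ as $\lambda\downarrow0$, $\delta\to0$.

The other four assumptions of \cite{GS} are not used in our theorems. Assumptions (A2) and (A3) require all $V^\delta_T$ and all $h^\delta_\lambda$, respectively, to be Lipschitz on $Y^\delta$. Assumptions (A5) and (A7) require the convex hulls of the sets of Ces\`aro and Abel occupational measures of ordinary admissible processes to converge to $W$ in the Hausdorff metric.

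Let $\omega:=\max_{Y\times U}k-\min_{Y\times U}k$.

\begin{theorem}\label{main}
Let $y_0\in Y$.

{\rm(a)} Under viability alone, for every weight $\theta$ and every $\gamma\in W$,
\begin{equation}\label{est}
J_\theta(y_0)\le\ip k\gamma+\omega\int_{Y\times U}\min\{1,\theta(0)\tau(y_0,y)\}\,\gamma(dy,du).
\end{equation}
Consequently, $\displaystyle\limsup_{\theta(0)\to0}J_\theta(y_0)\le\hat k(y_0)\le k^*(y_0)$.

{\rm(b)} Under {\rm(A4)}, $\ \displaystyle\limsup_{T\to\infty}V_T(y_0)\le\hat k(y_0)$.

{\rm(c)} Under {\rm(A1)} and {\rm(A6)}, $\ \displaystyle\limsup_{\lambda\downarrow0}h_\lambda(y_0)\le\hat k(y_0)$.

{\rm(d)} If $Y$ is invariant, then $V_T=\bar V_T$ and $h_\lambda=\bar h_\lambda$, so {\rm(a)} applies to $V_T$ and $h_\lambda$ with no further assumption.
\end{theorem}

By \eqref{mass}, the last term of \eqref{est} is at most $\omega\theta(0)|\xi|$ when $(\gamma,\xi)\in\Omega(y_0)$. An error term of this form also appears, under the assumptions of \cite{GS}, in the proof given there.

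Two lemmas precede the proof. Part (a) of the first is a relaxed version of an inequality from \cite{BQR} and \cite[Lemma 3.4]{GS}, with no continuity or approximation hypothesis.

\begin{lemma}\label{stat}
Let $\gamma\in W$.

{\rm(a)} $\ip{J_\theta}\gamma\le\ip k\gamma$ for every weight $\theta$.

{\rm(b)} If $G$ is an absorbing Borel set and $\gamma(G)>0$, then $1_G\gamma/\gamma(G)\in W$.
\end{lemma}

{\bf Proof.} Write $\gamma(dy,du)=\gamma_Y(dy)\,v[y](du)$. Apply Proposition \ref{super} on $[0,S]$ with $\rho_t\equiv\gamma_Y$ and $g(t,y)=f(y,v[y])$. We obtain a random relaxed trajectory $y(\cdot)$ in $Y$, with control $v[y(t)]$, such that each $y(t)$ has law $\gamma_Y$. Continuing it admissibly beyond $S$ gives
$$
J_\theta(y(0))\le\int_0^S\theta(t)k(y(t),v[y(t)])\,dt+\max_{Y\times U}|k|\int_S^\infty\theta(t)\,dt .
$$
Take expectations and let $S\to\infty$ to get (a).

For (b), let $S=1$. We have $1_G(y(t))\ge1_G(y(0))$, and the two sides have the same expectation. So they are almost surely equal for each $t$. For $\phi\in C^1$ it follows that
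\begin{align*}
0&=E\big[1_G(y(0))\big(\phi(y(1))-\phi(y(0))\big)\big]\\
&=\int_0^1E\big[1_G(y(t))A\phi(y(t),v[y(t)])\big]\,dt=\ip{1_GA\phi}\gamma .
\end{align*}
This proves (b). \hf

\begin{lemma}\label{delay}
For all $x,y\in Y$ and every weight $\theta$,
$$
J_\theta(x)\le J_\theta(y)+\omega\min\{1,\theta(0)\tau(x,y)\}.
$$
\end{lemma}

{\bf Proof.} Adding a constant to $k$, assume that $0\le k\le\omega$. Then $J_\theta(x)\le J_\theta(y)+\omega$. If $s:=\tau(x,y)<\infty$, go from $x$ to $y$ in time $s$ and then follow a process that is optimal for $J_\theta(y)$. The first part costs at most $\omega\theta(0)s$. The second costs at most $J_\theta(y)$, because $\theta(t+s)\le\theta(t)$ and $k\ge0$. \hf

{\bf Proof of Theorem \ref{main}.} Let $\nu\in\PP(Y)$ and $\gamma\in W$, and let $\pi$ be a coupling of $\nu$ and $\gamma_Y$. Integrating Lemma \ref{delay} with respect to $\pi$ and using Lemma \ref{stat}(a), we get
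$$
\ip{J_\theta}\nu\le\ip k\gamma+\omega\ip{\min\{1,\theta(0)\tau\}}\pi .
$$
For a Dirac measure $\nu$ this is \eqref{est}. If $\gamma\in\hat W(\nu)$, choose $\pi$ as in Proposition \ref{feas}. The last term then tends to zero as $\theta(0)\to0$, by dominated convergence. Hence
\begin{equation}\label{nu}
\limsup_{\theta(0)\to0}\ip{J_\theta}\nu\le\hat k(\nu)\qquad\forall\nu\in\PP(Y),
\end{equation}
and (a) is proved.

By (R2), an optimal relaxed process on $[0,T]$ is a limit of ordinary processes, and these eventually stay in $Y^\delta$. So $V^\delta_T\le\bar V_T\le V_T$ on $Y$ for every $\delta>0$. Assumption (A4) therefore gives
\begin{equation}\label{gap}
\lim_{T\to\infty}\big(V_T(y)-\bar V_T(y)\big)=0\qquad\forall y\in Y,
\end{equation}
and (b) follows from (a).

In the discounted case, approximate an optimal relaxed process on $[0,S]$ in the same way, and use (A1) to continue the approximations inside $Y^\delta$. This gives
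$$
h^\delta_\lambda(y_0)\le\bar h_\lambda(y_0)+2e^{-\lambda S}\max_{Y^\delta\times U}|k| .
$$
Letting $S\to\infty$, we obtain $h_\lambda^\delta\le\bar h_\lambda\le h_\lambda$ on $Y$, and (c) follows from (A6) and (a). If $Y$ is invariant, the approximating controls and all their continuations are admissible for $Y$ itself, which proves (d). \hf

\begin{corollary}\label{exist}
Let $Y$ be invariant, or let {\rm(A1), (A4)} and {\rm(A6)} hold. If $\hat k(y_0)=d^*(y_0)$, or if $R(y_0)$ is closed, then
$$
\lim_{T\to\infty}V_T(y_0)=\lim_{\lambda\downarrow0}h_\lambda(y_0)=\hat k(y_0).
$$
\end{corollary}

{\bf Proof.} The estimate from below is \eqref{dual} in the first case. In the second it follows from \eqref{low} with $K=R(y_0)$ and from \eqref{WR}. \hf

Problems \eqref{old} and \eqref{new} are infeasible at $y_0$ when the measures in $W$ can be approached only asymptotically, as for $y'=-y$ with $y_0\ne0$. To cover such systems, we start problem \eqref{new} from stationary distributions. For a nonempty absorbing set $K$, define
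$$
\kappa(K):=\sup_{\gamma\in W(\cl K)}\hat k(\gamma_Y)
=\sup_{\gamma\in W(\cl K)}\ \inf_{\gamma'\in\hat W(\gamma_Y)}\ip k{\gamma'} .
$$
The inner problem is always feasible, since $\gamma\in\hat W(\gamma_Y)$. Hence $\kappa(K)$ is finite.

\begin{theorem}\label{uniform}
Assume that {\rm(A4)} holds and that every $V_T$ is upper semicontinuous on $Y$. (Both conditions hold if $Y$ is invariant.) Let $K$ be nonempty and absorbing, and let $\mu>\kappa(K)$. Then there is a constant $C$ such that, for every $y_0\in K$, some ordinary control $u\in\U(y_0)$ satisfies
\begin{equation}\label{single}
\int_0^Tk(y(t),u(t))\,dt\le\mu T+C\qquad\forall T\ge0 .
\end{equation}
Consequently,
\begin{equation}\label{unif}
\limsup_{T\to\infty}\ \sup_{y_0\in K}V_T(y_0)\le\kappa(K),\qquad
\limsup_{\lambda\downarrow0}\ \sup_{y_0\in K}h_\lambda(y_0)\le\kappa(K).
\end{equation}
\end{theorem}

{\bf Proof.} Fix $\mu'\in(\kappa(K),\mu)$, put $M:=\max_{Y\times U}|k-\mu'|$, and take $\ve\in(0,1)$ with $2M\ve\le\mu-\mu'$. With $n$ running over the positive integers, let
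$$
G:=\{y\in Y:\liminf_{n\to\infty}\bar V_n(y)\ge\mu'\},\qquad
O_N:=\{y\in Y:\min_{n\le N}V_n(y)<\mu'\}.
$$
The set $G$ is Borel, and it is absorbing by Lemma \ref{delay}. The sets $O_N$ are open in $Y$ and increase with $N$. By \eqref{gap}, they cover $Y\setminus G$.

We claim that $\gamma(G)=0$ for every $\gamma\in W(\cl K)$. Otherwise $\gamma':=1_G\gamma/\gamma(G)$ belongs to $W(\cl K)$ by Lemma \ref{stat}(b). Fatou's lemma and \eqref{nu} then give
$$
\mu'\le\liminf_{n\to\infty}\ip{\bar V_n}{\gamma'}\le\hat k(\gamma'_Y)\le\kappa(K),
$$
a contradiction.

It follows that the increasing open sets $\{\gamma\in\PP(Y\times U):\gamma(O_N)>1-\ve\}$ cover the compact set $W(\cl K)$. Fix $N$ such that one of them contains it. As $T\to\infty$, all limit points of Ces\`aro occupational measures of processes starting in $K$ lie in $W(\cl K)$. So there is $T_0$ such that all these measures lie in the chosen open set for $T\ge T_0$. Thus, for every admissible trajectory starting in $K$,
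\begin{equation}\label{time}
{\rm meas}\{t\in[0,T]:y(t)\notin O_N\}\le\ve T+T_0\qquad\forall T\ge0 .
\end{equation}
In particular, every such trajectory meets $O_N$.

We build the control in cycles, each consisting of a waiting period and a block. From the current state, which lies in $K$, follow any admissible ordinary control. End the waiting period at a time when the state is in $O_N$, chosen less than $\ve$ after the infimum of such times. By the definition of $O_N$, we can then apply an admissible control for a time $n\in\{1,\dots,N\}$ with average cost below $\mu'$. This is the block.

Every cycle lasts at least one unit of time. Hence the cycles define a control $u\in\U(y_0)$, and at most $T+1$ of them start in $[0,T]$. Each waiting period spends time at most $\ve$ in $O_N$. By \eqref{time}, applied to the whole constructed trajectory, the total waiting time in $[0,T]$ is at most $\ve T+T_0+\ve(T+1)$. Completed blocks contribute negatively to the integral of $k-\mu'$, and an unfinished block contributes at most $MN$. Therefore
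$$
\int_0^T\big(k(y(t),u(t))-\mu'\big)\,dt\le M(2\ve T+T_0+1+N).
$$
This proves \eqref{single} with $C=M(T_0+1+N)$. It follows that $V_T\le\mu+C/T$ on $K$ and, by \eqref{layer}, that $h_\lambda\le\mu+C\lambda$ on $K$. This gives \eqref{unif}. \hf

The bound $\kappa(K)$ is exact in the following situation, where no bound on transfer times is required and the set $D$ need not be reachable.

\begin{corollary}\label{erg}
Under the assumptions of Theorem \ref{uniform}, suppose that a Borel set $D\subset Y$ carries every measure in $W(\cl K)$ and that $\tau<\infty$ on $D\times D$. Then $V_T$ and $h_\lambda$ converge uniformly on $K$ to
$$
\kappa(K)=\min_{\gamma\in W(\cl K)}\ip k\gamma .
$$
\end{corollary}

{\bf Proof.} For $\gamma,\gamma'\in W(\cl K)$, the product coupling and Proposition \ref{feas} show that $\gamma'\in\hat W(\gamma_Y)$. So $\kappa(K)$ does not exceed the minimum. Now combine \eqref{unif} with \eqref{low}. \hf

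\section{Converse Results}

In this section only viability is assumed. We work with the relaxed values, which coincide with the ordinary Ces\`aro and Abel values when $Y$ is invariant. The point $y_0$ is fixed and is omitted from $J^q_\theta(y_0)$, $R_t(y_0)$ and $R(y_0)$.

For $\gamma\in\PP(Y\times U)$, the worst error made in using $\ip q\gamma$ as an upper bound is
$$
e_\theta(\gamma):=\sup\{J^q_\theta-\ip q\gamma:\ q\in C(Y\times U),\ 0\le q\le1\}\ge0 .
$$
We write $e_T(\gamma)$ for the Ces\`aro weight. Part (a) below shows that the feasible set $\hat W(y_0)$ cannot be enlarged if this error is to vanish. Part (b) represents $\hat k(y_0)$ exactly, for every cost. Part (c) shows that, generically, the values cannot converge to anything else at a prescribed rate.

\begin{theorem}\label{sharp}
Let $\theta_n$ be any weights with $\theta_n(0)\to0$.

{\rm(a)} A measure $\gamma\in\PP(Y\times U)$ satisfies $e_{\theta_n}(\gamma)\to0$ if and only if $\gamma\in\hat W(y_0)$. Moreover, for all $\gamma\in W$ and $T>0$,
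\begin{equation}\label{two}
\gamma(Y\setminus R_T)\le e_T(\gamma)\le\frac1T\int_0^T\gamma(Y\setminus R_t)\,dt .
\end{equation}

{\rm(b)} For every continuous $k$,
$$
\hat k(y_0)=\sup_{(k_n)}\ \limsup_{n\to\infty}J^{k_n}_{\theta_n}=\sup_{(k_n)}\ \liminf_{n\to\infty}J^{k_n}_{\theta_n},
$$
where $(k_n)$ ranges over the bounded sequences in $C(Y\times U)$ that converge to $k$ pointwise on $R\times U$.

{\rm(c)} For every sequence $r_n>0$ with $r_n\to0$, there is a meagre set $\mathcal N\subset C(Y\times U)$ with the following property. If $k\notin\mathcal N$, $J^k_{\theta_n}\to\ell$ and $J^k_{\theta_n}\le\ell+O(r_n)$, then $\ell=\hat k(y_0)$, and the infimum defining $\hat k(y_0)$ is attained.
\end{theorem}

By \eqref{two}, for $\gamma\in W$ and $0<\alpha<1$, the error $e_T(\gamma)$ is $O(T^{-\alpha})$ exactly when $\gamma(Y\setminus R_T)$ is. So \eqref{est} gives the correct rate in this range.

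{\bf Proof.} Let $p\in C(Y\times U)$, $\ve>0$ and $q_{S,l}(y):=(1-l\,\dist(y,R_S))^+$. Every admissible trajectory from $y_0$ stays in $R_S$ up to time $S$, so
\begin{equation}\label{bump}
J^{p+\ve q_{S,l}}_\theta\ge J^p_\theta+\ve\int_0^S\theta(t)\,dt .
\end{equation}
For any $\gamma\in\PP(Y\times U)$ we have $\ip{q_{S,l}}\gamma\to\gamma(R_S)$ as $l\to\infty$. Letting $l\to\infty$ and then $S\to\infty$, we obtain
\begin{equation}\label{key}
\sup_{q\in C(Y\times U),\ 0\le q\le1}\big\{J_\theta^{p+\ve q}-\ve\ip q\gamma\big\}\ge J^p_\theta+\ve\,(1-\gamma(R)).
\end{equation}

(a) If $\gamma\in\hat W(y_0)$, then $e_{\theta_n}(\gamma)\to0$ by \eqref{est}, applied to the costs $q$, and \eqref{WR}. Conversely, let $e_{\theta_n}(\gamma)\to0$. Inequality \eqref{key} with $p=0$ and $\ve=1$ gives $\gamma(R)=1$. By rescaling, $\limsup_nJ^q_{\theta_n}\le\ip q\gamma$ for every continuous $q$. Taking $q=\pm A\phi$ and using \eqref{cob}, we get $\gamma\in W$. So $\gamma\in\hat W(y_0)$ by \eqref{WR}. The left inequality in \eqref{two} follows from \eqref{bump} with $p=0$, $\ve=1$, $S=T$ and $l\to\infty$. The right one follows from \eqref{est} and Fubini's theorem.

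(b) For $\gamma\in\hat W(y_0)$ and a sequence $(k_n)$ as in the statement, part (a) and dominated convergence give
$$
J^{k_n}_{\theta_n}\le\ip{k_n}\gamma+2\max|k_n|\,e_{\theta_n}(\gamma)\longrightarrow\ip k\gamma .
$$
Hence both suprema are at most $\hat k(y_0)$.

Now take a real number $c<\hat k(y_0)$ and put $B:=(c-\min_{Y\times U}k)^+$. For $\gamma\in W$, Lemma \ref{stat}(b) and \eqref{WR} give $\ip{1_Rk}\gamma\ge c\,\gamma(R)$. Therefore
$$
\ip{k+B1_{Y\setminus R}}\gamma\ge c\qquad\forall\gamma\in W .
$$
Fix a positive integer $j$. As $l\to\infty$, the continuous functions $k+B(1-q_{j,l})$ increase to $k+B1_{Y\setminus R_j}\ge k+B1_{Y\setminus R}$. Since $W$ is compact, one of them, say $p_j$, satisfies $\min_{\gamma\in W}\ip{p_j}\gamma>c-1/j$. By \eqref{low} with $K=Y$, there are $n_1<n_2<\cdots$ such that $J^{p_j}_{\theta_n}\ge c-1/j$ for $n\ge n_j$.

Put $k_n:=p_j$ for $n_j\le n<n_{j+1}$, and $k_n:=k$ for $n<n_1$. This sequence is bounded, and it converges to $k$ on $R\times U$ because $p_j=k$ on $R_j\times U$. It satisfies $\liminf_nJ^{k_n}_{\theta_n}\ge c$, which proves (b).

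(c) Put $L(q):=\liminf_nJ^q_{\theta_n}$. Each map $q\mapsto J^q_\theta$ is superadditive, positively homogeneous and $1$-Lipschitz, and so is $L$. Hence the sets
$$
E_N:=\{q\in C(Y\times U):\ J^q_{\theta_n}\le L(q)+Nr_n\ \ \forall n\},\qquad N=1,2,\dots,
$$
are closed. The union $\mathcal N$ of their boundaries is meagre. A cost $k$ as in the statement belongs to some $E_N$, and hence to its interior.

By the Hahn--Banach theorem, there is a linear functional that majorizes $L$ and agrees with it at $k$. Since $L(q)\ge\min q$, this functional is a probability measure $\gamma$. Since $L(\pm A\phi)=0$ by \eqref{cob}, we have $\gamma\in W$. Choose $\ve>0$ so that $k+\ve q\in E_N$ for all continuous $q$ with $0\le q\le1$. For these $q$ and all $n$,
$$
J^{k+\ve q}_{\theta_n}\le L(k+\ve q)+Nr_n\le L(k)+\ve\ip q\gamma+Nr_n .
$$
Together with \eqref{key}, this gives $J^k_{\theta_n}+\ve(1-\gamma(R))\le\ell+Nr_n$. Letting $n\to\infty$, we obtain $\gamma(R)=1$. Thus $\gamma\in\hat W(y_0)$ and $\hat k(y_0)\le\ip k\gamma=\ell$. The opposite inequality is Theorem \ref{main}(a). \hf

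\section{Examples}

In the examples, $f$ is understood to be modified far from $Y$, where necessary, so that it is globally Lipschitz.

{\bf Example 1.} Here all of (A1)--(A7) hold, and
$$
d^*(y_0)=\hat k(y_0)=0<1=k^*(y_0).
$$
So Corollary \ref{exist} determines both limits, while the estimates of \cite{GS} leave a gap.

Let $\mathbb T^2:=\{w\in\mathbb C^2:|w_1|=|w_2|=1\}$, $(\alpha_1,\alpha_2):=(1,\sqrt2)$ and $\Phi_tw:=(e^{i\alpha_1t}w_1,e^{i\alpha_2t}w_2)$. The Haar measure $\mathfrak m$ is the only invariant probability measure of this flow on $\mathbb T^2$. For $n\ge1$, let $B_n$ be the open $\rho_n$-neighbourhood, in the flat metric, of the arc $\{\Phi_t(1,1):0\le t\le4^n\}$. Choose $\rho_n$ so that $\mathfrak m(B_n)=2^{-n-2}$; this is possible because the level sets of the distance to the arc are null. Put
$$
F:=\mathbb T^2\setminus\bigcup_{n\ge1}\big(B_n\cup\Phi_{-4^n}B_n\big),\qquad
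\sigma(w):=\inf\{t\ge0:\Phi_{-t}w\in F\}.
$$
The set $F$ is compact and $\mathfrak m(F)\ge1/2$. Since $\sigma\ge4^n$ on $B_n$, we have $\ip\sigma{\mathfrak m}=\infty$.

The state is $y=(w,s,z)\in\mathbb C^2\times\R^2$. Let
$$
Y:=\{|w_1|\le1,\ |w_2|\le1,\ 0\le s\le4,\ 0\le z\le1\},\qquad U:=[-1,1]^2\times[0,1].
$$
With $a(s):=(1-s)^+$, $b(s):=(1-|2s-3|)^+$ and $c(s):=(s-2)^+$, consider
\begin{align*}
w_j'&=i\big(a(s)u_j+c(s)\alpha_j\big)w_j,\qquad j=1,2,\\
s'&=u_3(4-s),\\
z'&=(1-z)\big(z^2+b(s)\,\dist(w,F)\big).
\end{align*}
Take $k:=z+(3-s)^+$ and $y_0:=((1,1),0,0)$. The system is affine in the control and $U$ is convex, so relaxed and ordinary trajectories coincide.

{\em The value $\hat k(y_0)$.} Keeping $s=0$, steer $w$ to any point $w^0\in F$. Then apply $u=(0,0,1)$ until $s=3$, and $u=0$ afterwards. Along this trajectory $z\equiv0$, and it visits $(\Phi_tw^0,3,0)$ for all $t\ge t_0$, with $t_0$ independent of $w^0$. By ergodicity, $(w,3,0)\in R(y_0)$ for $\mathfrak m$-almost every $w$. The measure under which $w$ has law $\mathfrak m$, $s=3$, $z=0$ and $u=0$ therefore belongs to $\hat W(y_0)$. Since $k\ge0$, we get $\hat k(y_0)=0$ and $d^*(y_0)\ge0$. The set $Y$ is invariant, so \eqref{dual} and Theorem \ref{main} give $d^*(y_0)=0$.

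{\em The value $k^*(y_0)$.} The variables $s$ and $z$ are nondecreasing. A trajectory from $y_0$ that reaches a point with $s>2$ and $z=0$ has $z\equiv0$ up to that time. So its $w$-component lies in $F$ while $1<s<2$, and afterwards moves along $\Phi$ with speed at most $2$. Hence
\begin{equation}\label{slow}
\tau(y_0,(w,s,0))\ge\sigma(w)/2\qquad\text{for }w\in\mathbb T^2,\ s>2 .
\end{equation}
Let $(\gamma,\xi)\in\Omega(y_0)$. By \eqref{mass}, $\tau(y_0,\cdot)$ is $\gamma$-integrable. In particular, $z<1$ and $w\in\mathbb T^2$ almost everywhere. The test functions $z$ and $s$ in the definition of $W$ show that $z=0$ and $u_3(4-s)=0$ almost everywhere. The test functions $c(s)^2\chi(w)$, with $\chi\in C^1$, then show that the $w$-marginal of $c(s)^3\gamma$ is $\Phi$-invariant. It is therefore a multiple of $\mathfrak m$. Since $c^3\le8$ and $\ip\sigma{\mathfrak m}=\infty$, inequality \eqref{slow} forces this multiple to be zero. Thus $s\le2$ almost everywhere, and $\ip k\gamma\ge1$. The reachable equilibria $(w,2,0)$, $w\in F$, have cost $1$. So $k^*(y_0)=1$.

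{\em The assumptions.} Take $\delta_0=1$. The distance to each factor of $Y$ is nonincreasing along trajectories, so $Y$ and all $Y^\delta$ are invariant. This gives (A1), (A4), (A6) and, by \cite[Remark 3.2]{GS}, (A5) and (A7).

For (A2) and (A3), consider two trajectories in $Y^\delta$ with the same control and initial distance $d$, and mark the second with a tilde. Put $p:=b(s)\,\dist(w,F)\ge0$. The first two equations give $|s-\tilde s|\le d$ and $|w-\tilde w|+|p-\tilde p|\le C_1(1+t)d$. Also,
\begin{gather*}
(z-\tilde z)'=(\beta-\tilde p)(z-\tilde z)+(1-z)(p-\tilde p),\\
\beta:=z(1-z)+\tilde z(1-\tilde z)-z\tilde z\le3|z(1-z)|+3|\tilde z(1-\tilde z)|,
\end{gather*}
where the inequality uses $z,\tilde z\in[-1,2]$. The function $z$ is monotone with total variation at most $2$, and $z^2(1-z)^2\le2|z'|$. By the Cauchy--Schwarz inequality, $\int_0^t|z(1-z)|\le2\sqrt t$, and likewise for $\tilde z$. Gronwall's inequality gives
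$$
|z(t)-\tilde z(t)|\le C_2(1+t)^2e^{12\sqrt t}\,d .
$$
The constants do not depend on the control, the growth is subexponential, and $k$ is Lipschitz. Hence all $V_T^\delta$ and $h^\delta_\lambda$ are Lipschitz.

\medskip
{\bf Example 2.} None of the assumptions in Theorem \ref{main}(b),(c) can be dropped, even if $\hat k$ is replaced by $k^*$. Let $Y:=[-1,1]\times[-1,0]\times[0,1]$, $U:=\{-1,0,1\}$, $k:=1-y_3$ and
$$
y_1'=u(1-y_1^2),\qquad y_2'=y_1^2|u|+\epsilon\,y_2^+,\qquad y_3'=|u|,
$$
where $\epsilon\in\{0,1\}$. Every point of $Y$ is an equilibrium for $u=0$, so the system is viable.

An admissible ordinary trajectory from the origin has $y_2\equiv0$. So $y_1=0$ almost everywhere on $\{u\ne0\}$. But $u=y_1'=0$ almost everywhere on $\{y_1=0\}$. Hence $u=0$ almost everywhere, and $V_T(0)=h_\lambda(0)=1$. On the other hand, the relaxed control giving mass $1/2$ to each of $\pm1$ reaches the equilibrium $(0,0,1)$ at time $1$. By Proposition \ref{feas}, $\hat k(0)=k^*(0)=0$, and both estimates fail.

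For $\epsilon=0$, assumption (A1) holds. So (A4) cannot be removed from (b), nor (A6) from (c). For $\epsilon=1$, a trajectory that starts in $Y$ and stays in $Y^\delta$ forever has $y_2\le0$, since otherwise $y_2$ grows exponentially. The only constraint of $Y$ it can violate is $y_3\le1$. Switching to $u=0$ when $y_3$ reaches $1$ shows that $0\le h_\lambda-h^\delta_\lambda\le\delta$ on $Y$. Thus (A6) holds, and (A1) cannot be removed from (c).

\medskip
{\bf Example 3.} Theorem \ref{uniform} can be exact where $\hat k=k^*=\infty$. Add a decaying variable to the rotation example of \cite{BG,GS}:
$$
w'=iuw,\quad z'=-z,\quad u\in[-1,1],\qquad Y:=\{w\in\mathbb C:|w|\le1\}\times[0,1].
$$
Let $k$ be any continuous cost. The set $Y$ is invariant, and every $\gamma\in W$ is carried by $\{z=0\}$. If $z(0)>0$, this set is not reachable, and $\hat k(y_0)=k^*(y_0)=\infty$. However, for each $r\in[0,1]$, Corollary \ref{erg} applies with $K=\{|w|=r\}\times[0,1]$ and $D=\{|w|=r\}\times\{0\}$. So $V_T$ and $h_\lambda$ converge to $\kappa(K)$ uniformly on $K$.

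\end{document}
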